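\documentclass[onecolumn, 11pt]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\MSE}{\mathsf{MSE}}
\newcommand{\PA}{\mathsf{PA}}
\newcommand{\AD}{\mathrm{AD}}
\newcommand{\DC}{\mathrm{DC}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bN}{\mathbf{N}}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\Vol}{Vol}

\begin{document}

\title{A Short Proof for the Two-Node Game of Coding\\ with Vector-Valued Computations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the game of coding, a data collector accepts the reports of its workers only when they are close to each other, so a rational adversary must trade the error it causes against its chance of being accepted. Akbari Nodehi, Moradi, Mohajer, and Maddah-Ali solved this game in $\mathbb{R}^N$ for one honest and one adversarial node, with honest noise uniform on a ball, an acceptance threshold at least the diameter of that ball, and the average as the estimator. Their main theorem expresses the worst-case mean squared error through the concave envelope of an explicit function.

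We give a short, self-contained proof of that theorem in every dimension, including its explicit formulas and an optimal noise distribution. One divergence identity replaces the moment computations for balls and caps, and one pointwise inequality replaces the successive modifications of the adversary's distribution. In a separate argument, we show that in the same model the function is strictly concave when $N\ge 2$. In those dimensions the envelope can be dropped, and noise on a single sphere is optimal.
\end{abstract}

\section{Introduction}

Suppose that a data collector (DC) hands the same computation to several external nodes, some of which may lie about the result. Classical decoding needs the honest nodes to be a majority, which is hard to ensure in open systems such as decentralized machine learning. In these systems, however, nodes are paid only for accepted reports. An adversary therefore wants the DC's estimate to be poor, and also wants the DC to produce an estimate at all.

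The \emph{game of coding}, introduced by Akbari Nodehi, Cadambe, and Maddah-Ali \cite{scalar}, models this tension as a Stackelberg game. That work treats scalar computations on two nodes. It was extended to many nodes in \cite{sybil} and to an adversary with unknown utility in \cite{unknown}; see \cite{survey} for a survey. The two-node game for vectors was solved by Akbari Nodehi, Moradi, Mohajer, and Maddah-Ali \cite{vector}. Later work takes the resulting trade-off as an input to iterative training \cite{vista}, and shows that the adversary gains nothing by adapting its noise to the value being computed \cite{dependent}.

The main result of \cite{vector} is its Theorem~2, a formula for the largest error that the adversary can cause while being accepted with a prescribed probability. The proof given there, which is the only one we know of, rests on four lemmas and seven appendices.

\subsection{Contributions of This Paper}

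We prove the same theorem, for the same range of parameters, without using any result of \cite{vector}. Three observations make most of the original steps unnecessary.

\begin{itemize}
\item \textbf{The squared error is a divergence, up to a constant.} In \cite[Apps.~A, B, E]{vector}, the error is assembled from the second moment of a ball, the first and second moments of a cap, and the moments of a shifted cap. We compute none of these separately. We use a vector field that vanishes on the sphere, so that the error integral over a cap reduces to a flux through its flat base.

\item \textbf{The adversary's distribution need not be modified.} In \cite[Lemmas~4 and~5]{vector}, the distribution is truncated, then has mass shifted outward, and then is diluted until its acceptance probability is exactly the prescribed one. A change of variables in its density follows. We instead use one inequality that holds at every noise magnitude, and take its expectation under the given distribution. We also work with the error multiplied by the indicator of acceptance, so no posterior densities arise.

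\item \textbf{Two overlapping balls need no case distinction.} The configurations treated separately in \cite[App.~C]{vector} are all covered by the sign of one affine function.
\end{itemize}

The entire proof consists of Section~\ref{sec:proof2} and Appendices~\ref{app:cap} and~\ref{app:lens}. Beyond elementary calculus, it uses the divergence theorem, Jensen's inequality, and Carath\'eodory's theorem in the plane. The reduction of the game to this trade-off \cite[Thm.~1]{vector} then takes one paragraph. We also prove that the concave envelope in the formula is redundant for $N\ge2$. To our knowledge this last fact is new, and the short proof does not depend on it.

Several ingredients are not ours. The passage to the magnitude of the noise and the splitting of the intersection into two caps come from \cite{vector}. Bounding by Jensen's inequality and attaining the bound on a chord is also the approach of \cite{vector}, following \cite{scalar}, and is an instance of the geometric method for moment problems \cite{kemperman}. Reducing the integral of a polynomial to integrals over faces is classical; see, for example, \cite{lasserre}. The weight $r^2-\|\bx\|^2$ in our vector field is twice a Stein kernel of the uniform distribution on the ball; see \cite{stein} for such kernels.

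\subsection{Organization of The Paper}

Section~\ref{sec:model} describes the game and Section~\ref{sec:results} states the results. Sections~\ref{sec:proof1} and~\ref{sec:proof2} prove the two theorems of \cite{vector}. Section~\ref{sec:examples} gives two examples, and Section~\ref{sec:conclusion} concludes. Appendices~\ref{app:cap} and~\ref{app:lens} contain the geometry, and Appendix~\ref{app:concave} proves the additional result on concavity.

\subsection{Notation}

Vectors are in boldface, $\|\cdot\|$ is the Euclidean norm, $\be=(1,0,\dots,0)$, and $x_1$ is the first coordinate of $\bx$. The closed ball in $\mathbb{R}^N$ with radius $r$ and center $\mathbf{c}$ is $\mathcal{B}_N(r,\mathbf{c})$, or $\mathcal{B}_N(r)$ if $\mathbf{c}=\mathbf{0}$. Its volume is
\begin{align}
V_N(r)=\frac{\pi^{N/2}}{\Gamma(\frac N2+1)}\,r^N ,
\end{align}
and $V_0\equiv1$. The upper concave envelope $f^*$ of a bounded function $f$ on $[0,1]$ is the smallest concave function on $[0,1]$ with $f^*\ge f$.

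\section{Problem Formulation}\label{sec:model}

We use the model of \cite{vector}. The DC wants to estimate a random vector $\mathbf{U}\in\mathbb{R}^N$. An honest node and an adversarial node report
\begin{align}
\mathbf{Y}_h=\mathbf{U}+\bN_h,\qquad \mathbf{Y}_a=\mathbf{U}+\bN_a ,
\end{align}
and the DC does not know which is which. The vectors $\mathbf{U}$, $\bN_h$, $\bN_a$ are independent. The noise $\bN_h$ is uniform on $\mathcal{B}_N(\Delta)$ for a known $\Delta>0$, and the adversary chooses the distribution $g$ of $\bN_a$.

The DC chooses $\eta\in\Lambda_{\DC}\triangleq[2,\infty)$. It accepts on the event $\mathcal{A}_\eta\triangleq\{\|\mathbf{Y}_h-\mathbf{Y}_a\|\le\eta\Delta\}$, and then outputs the average of the two reports. Since $\mathbf{U}$ cancels, the probability of acceptance and the mean squared error are
\begin{align}
\PA(g,\eta)&\triangleq\Pr\big(\|\bN_h-\bN_a\|\le\eta\Delta\big),\\
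\MSE(g,\eta)&\triangleq\tfrac14\,\E\big[\|\bN_h+\bN_a\|^2\,\big|\,\mathcal{A}_\eta\big].
\end{align}
The action set $\Lambda_{\AD}$ consists of all Borel probability distributions on $\mathbb{R}^N$. For a given $\eta$, those with $\PA=0$ are left out, since their $\MSE$ is undefined. In \cite{vector} the strategies are written as densities, but Dirac components are allowed, as \cite[Sec.~II]{dependent} makes explicit. Remark~\ref{rem:density} covers ordinary densities.

The utilities of the players are $Q_{\DC}(\MSE,\PA)$ and $Q_{\AD}(\MSE,\PA)$. The first is non-increasing in $\MSE$ and non-decreasing in $\PA$, and the second is strictly increasing in both. The DC commits to $\eta$, and the adversary answers with an element of
\begin{align}
\mathcal{B}^\eta_{\AD}\triangleq\argmax_{g\in\Lambda_{\AD}}\;Q_{\AD}\big(\MSE(g,\eta),\PA(g,\eta)\big).
\end{align}
Ties are broken against the DC, so an optimal threshold is
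\begin{align}\label{eq:game}
\eta^*\in\argmax_{\eta\in\Lambda_{\DC}}\ \min_{g\in\mathcal{B}^\eta_{\AD}}Q_{\DC}\big(\MSE(g,\eta),\PA(g,\eta)\big).
\end{align}

\section{Main Results}\label{sec:results}

The game is governed by a function that does not involve the utilities. For $\alpha\in(0,1]$, let
\begin{align}\label{eq:c}
c_\eta(\alpha)\triangleq\sup\big\{\MSE(g,\eta):\ g\in\Lambda_{\AD},\ \PA(g,\eta)\ge\alpha\big\}.
\end{align}
Given this function, Algorithm~1 of \cite{vector} computes
\begin{align}\label{eq:alg}
\mathcal{L}_\eta\triangleq\argmax_{0<\alpha\le1}\,Q_{\AD}\big(c_\eta(\alpha),\alpha\big),\qquad
\hat\eta\in\argmax_{\eta\in\Lambda_{\DC}}\ \min_{\alpha\in\mathcal{L}_\eta}Q_{\DC}\big(c_\eta(\alpha),\alpha\big).
\end{align}

\begin{theorem}[{\cite[Thm.~1]{vector}}]\label{thm:game}
The thresholds $\eta^*$ that solve \eqref{eq:game} are exactly the thresholds $\hat\eta$ that solve \eqref{eq:alg}.
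\end{theorem}

The main theorem evaluates $c_\eta$. To state it, define for $r>0$ and $-r\le d\le r$
\begin{align}
K_N(r,d)&\triangleq\frac{\pi^{(N-1)/2}\,r^N}{\Gamma(\frac{N+1}{2})}\int_{d/r}^1(1-t^2)^{\frac{N-1}{2}}\,dt
=\int_d^r V_{N-1}\big(\sqrt{r^2-s^2}\big)\,ds,\label{eq:K}\\
Q_N(r,d)&\triangleq\frac{r^2-d^2}{N+1}\,V_{N-1}\big(\sqrt{r^2-d^2}\big),\label{eq:Q}\\
J_N(r,d)&\triangleq\frac{Nr^2}{N+2}\,K_N(r,d)+\frac{2d}{N+2}\,Q_N(r,d).\label{eq:J}
\end{align}
Put $z_\pm\triangleq(\eta\pm1)\Delta$. For $z\in[z_-,z_+]$, let
\begin{align}\label{eq:uv}
u\triangleq\frac{z^2+\Delta^2(1-\eta^2)}{2z},\qquad v\triangleq z-u,
\end{align}
and
\begin{align}
\Phi_N(z)&\triangleq\frac{K_N(\Delta,u)+K_N(\eta\Delta,v)}{V_N(\Delta)},\label{eq:Phi}\\
\Psi_N(z)&\triangleq\frac{1}{V_N(\Delta)}\Big(J_N(\Delta,u)+z^2K_N(\Delta,u)\nonumber\\
&\qquad\qquad\quad+J_N(\eta\Delta,v)+4z^2K_N(\eta\Delta,v)-2z\,Q_N(\eta\Delta,v)\Big).\label{eq:Psi}
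\end{align}

\begin{theorem}[{\cite[Thm.~2]{vector}}]\label{thm:main}
Let $N\ge1$ and $\eta\ge2$. Then $\Phi_N$ is a bijection from $[z_-,z_+]$ onto $[0,1]$. With $\tilde\Psi_N\triangleq\Psi_N\circ\Phi_N^{-1}$, for every $\alpha\in(0,1]$,
\begin{align}\label{eq:main}
c_\eta(\alpha)=\frac{\tilde\Psi_N^*(\alpha)}{4\alpha}.
\end{align}
The supremum in \eqref{eq:c} is attained, with $\PA=\alpha$, by a mixture of the uniform distributions on at most two spheres centered at the origin.
\end{theorem}

The idea of the proof is that the pair $(\PA,\,4\,\PA\cdot\MSE)$ depends linearly on $g$. Every deterministic noise vector gives a point on or below the graph of $\tilde\Psi_N$, and every point of that graph occurs. Averaging therefore reaches the concave envelope and goes no higher.

Our additional result says that the second sphere is needed only in the scalar case.

\begin{theorem}\label{thm:concave}
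Let $N\ge2$ and $\eta\ge2$. Then $\tilde\Psi_N$ is strictly concave on $[0,1]$. Hence, for every $\alpha\in(0,1]$, we have $c_\eta(\alpha)=\tilde\Psi_N(\alpha)/(4\alpha)$, and a distribution is optimal in \eqref{eq:c} if and only if $\|\bN_a\|=\Phi_N^{-1}(\alpha)$ almost surely.
\end{theorem}

Theorem~\ref{thm:concave} is proved in Appendix~\ref{app:concave}. It is not used in the proofs of Theorems~\ref{thm:game} and~\ref{thm:main}.

\section{Proof of Theorem \ref{thm:game}}\label{sec:proof1}

We use the last assertion of Theorem~\ref{thm:main}, whose proof is independent of this section. Fix $\eta$, let $\mathcal{P}$ be the set of pairs $(\MSE,\PA)$ that the adversary can produce, and let $\mathcal{F}=\{(c_\eta(\alpha),\alpha):0<\alpha\le1\}$. By Theorem~\ref{thm:main}, $\mathcal{F}\subseteq\mathcal{P}$. A pair $(m,p)\in\mathcal{P}\setminus\mathcal{F}$ has $m<c_\eta(p)$, so the adversary strictly prefers the pair $(c_\eta(p),p)\in\mathcal{F}$. Thus $Q_{\AD}$ has the same maximizers on $\mathcal{P}$ as on $\mathcal{F}$. For every $\eta$, the inner minimizations in \eqref{eq:game} and \eqref{eq:alg} therefore run over the same set of pairs, and the two problems have the same solutions. \qed

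\section{Proof of Theorem \ref{thm:main}}\label{sec:proof2}

If $\bN_a=z\be$ with $z\ge0$, the reports are accepted exactly when $\bN_h$ lies in
\begin{align}
\mathcal{R}_z\triangleq\mathcal{B}_N(\Delta)\cap\mathcal{B}_N(\eta\Delta,z\be).
\end{align}
Define
\begin{align}\label{eq:kernels}
\phi(z)\triangleq\frac{\Vol(\mathcal{R}_z)}{V_N(\Delta)},\qquad
\psi(z)\triangleq\frac{1}{V_N(\Delta)}\int_{\mathcal{R}_z}\|\bx+z\be\|^2\,d\bx .
\end{align}
Now let $g$ be arbitrary and put $Z\triangleq\|\bN_a\|$. The noise $\bN_h$ is independent of $\bN_a$, and its distribution is invariant under orthogonal maps. Integrating over $\bN_h$ first gives
\begin{align}\label{eq:linear}
\PA(g,\eta)=\E[\phi(Z)],\qquad 4\,\PA(g,\eta)\,\MSE(g,\eta)=\E[\psi(Z)].
\end{align}

\begin{lemma}\label{lem:kernels}
On $[z_-,z_+]$ we have $\phi=\Phi_N$ and $\psi=\Psi_N$. Both functions are continuous there, and $\Phi_N$ decreases strictly from $1$ to $0$.
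\end{lemma}

The proof, in Appendix~\ref{app:lens}, applies the identity of Appendix~\ref{app:cap} to the two caps that form $\mathcal{R}_z$. By this lemma, $\tilde\Psi_N$ is well defined, continuous, and nonnegative on $[0,1]$.

\begin{lemma}\label{lem:pointwise}
For every $z\ge0$ we have $\psi(z)\le\tilde\Psi_N(\phi(z))$, with equality if and only if $z\ge z_-$.
\end{lemma}

\begin{proof}
On $[z_-,z_+]$, equality holds by Lemma~\ref{lem:kernels} and the definition of $\tilde\Psi_N$. It persists for $z\ge z_+$, where $\mathcal{R}_z$ has volume zero and so $\phi=\psi=0$. For $z\le z_-$, the set $\mathcal{R}_z$ is the whole ball $\mathcal{B}_N(\Delta)$. Then $\phi(z)=1$, while $\psi(z)=z^2+\E\|\bN_h\|^2$ increases strictly to $\psi(z_-)=\tilde\Psi_N(1)$.
\end{proof}

\subsection{Derivation of the Upper Bound}

Let $g$ satisfy $p\triangleq\PA(g,\eta)\ge\alpha$. By \eqref{eq:linear},
\begin{align}\label{eq:chain}
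4\,\MSE(g,\eta)=\frac{\E[\psi(Z)]}{p}
\overset{(a)}{\le}\frac{\E[\tilde\Psi_N^*(\phi(Z))]}{p}
\overset{(b)}{\le}\frac{\tilde\Psi_N^*(p)}{p}
\overset{(c)}{\le}\frac{\tilde\Psi_N^*(\alpha)}{\alpha}.
\end{align}
Here (a) is Lemma~\ref{lem:pointwise} together with $\tilde\Psi_N\le\tilde\Psi_N^*$, and (b) is Jensen's inequality. For (c), concavity gives $\tilde\Psi_N^*(\alpha)\ge\frac{\alpha}{p}\tilde\Psi_N^*(p)+(1-\frac{\alpha}{p})\tilde\Psi_N^*(0)$, and the last term is nonnegative.

\subsection{Achievability of the Upper Bound}

Let $\mathcal{G}$ be the convex hull of the graph of $\tilde\Psi_N$. Carath\'eodory's theorem \cite[Thm.~17.1]{rockafellar} says that each point in the convex hull of a planar set lies in a triangle, possibly degenerate, with vertices in that set. In particular, $\mathcal{G}$ is compact because the graph is. The function $q\mapsto\max\{y:(q,y)\in\mathcal{G}\}$ is concave, is at least $\tilde\Psi_N$, and is at most every concave majorant of $\tilde\Psi_N$. It therefore equals $\tilde\Psi_N^*$.

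Thus $(\alpha,\tilde\Psi_N^*(\alpha))$ lies in a triangle with vertices on the graph. Being the highest point of $\mathcal{G}$ on its vertical line, it lies on a side of that triangle. By Lemma~\ref{lem:kernels}, this means that
\begin{align}
\big(\alpha,\tilde\Psi_N^*(\alpha)\big)=\beta\,\big(\phi(z_1),\psi(z_1)\big)+(1-\beta)\,\big(\phi(z_2),\psi(z_2)\big)
\end{align}
for some $\beta\in[0,1]$ and $z_1,z_2\in[z_-,z_+]$. Let $\bN_a$ be uniform on the sphere of radius $z_1$ with probability $\beta$, and uniform on the sphere of radius $z_2$ otherwise. Then \eqref{eq:linear} gives $\PA=\alpha$ and $\MSE=\tilde\Psi_N^*(\alpha)/(4\alpha)$. Together with \eqref{eq:chain}, this proves Theorem~\ref{thm:main}. \qed

\begin{remark}\label{rem:density}
The supremum in \eqref{eq:c} keeps its value if only ordinary densities are allowed. Take the optimal $\bN_a$ above, and let $\bN'$ be uniform on $\mathcal{B}_N(\Delta)$ and independent of everything else. For $0<\varepsilon<1$, the noise $(1-\varepsilon)\bN_a+\varepsilon\bN'$ has a density. It is accepted whenever $\bN_a$ is, by the triangle inequality and $\|\bN'-\bN_h\|\le2\Delta\le\eta\Delta$. The functions $\phi$ and $\psi$ are bounded and continuous on $[0,\infty)$, by Lemma~\ref{lem:kernels} and the proof of Lemma~\ref{lem:pointwise}. Hence, by \eqref{eq:linear}, the $\MSE$ of this noise tends to $c_\eta(\alpha)$ as $\varepsilon\to0$.
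\end{remark}

\section{Illustrative Examples}\label{sec:examples}

In both examples, $\Delta=1$.

\begin{example}
Let $N=1$, the case studied in \cite{scalar}. For $z\in[z_-,z_+]$ we have $\mathcal{R}_z=[z-\eta,1]$. From \eqref{eq:kernels}, $\phi(z)=\frac12(\eta+1-z)$ and $\psi(z)=\frac16[(1+z)^3-(2z-\eta)^3]$, so
\begin{align}
\tilde\Psi_1(q)=(\eta+2)^2q-6(\eta+2)q^2+\tfrac{28}{3}q^3 .
\end{align}
The second derivative is $56q-12(\eta+2)$, so $\tilde\Psi_1$ is concave on $[0,1]$ exactly when $\eta\ge8/3$. The envelope is thus needed for $2\le\eta<8/3$, and Theorem~\ref{thm:concave} does not extend to $N=1$.
\end{example}

\begin{example}
Let $N=2$, $\eta=5$, and $z=4.4857$, the equilibrium radius reported in \cite[Example~1]{vector}. Then $u\approx-0.4323$, $v\approx4.9180$, $K_2(1,u)\approx2.408$, $K_2(5,v)\approx0.0987$, and $Q_2(5,v)\approx0.489$. This gives $\PA\approx0.798$ and $\MSE\approx5.54$, in agreement with the values found there. All the equilibria computed in \cite{vector}, for $N=2$, $25$, and $250$, use a single sphere. Theorem~\ref{thm:concave} shows that this does not depend on the utilities chosen in those examples.
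\end{example}

\section{Conclusion and Future Works}\label{sec:conclusion}

For two nodes and honest noise uniform on a ball, the trade-off between acceptance and error follows from one divergence identity and one pointwise inequality. For $N\ge2$, each point of this trade-off determines the magnitude of the optimal noise. It would be useful to know which other spherically symmetric honest noises have the latter property, and whether it survives with more than one honest node.

\appendices

\section{Hyperspherical Caps}\label{app:cap}

For $r>0$ and $-r\le d\le r$, let $\mathcal{C}_N(r,d)\triangleq\{\bx\in\mathcal{B}_N(r):x_1\ge d\}$. The last integral in \eqref{eq:K} adds up the sections $x_1=s$ of this cap, so its volume is $K_N(r,d)$. We claim that, for every real $t$,
\begin{align}\label{eq:cap}
\int_{\mathcal{C}_N(r,d)}\|\bx+t\be\|^2\,d\bx=J_N(r,d)+t^2K_N(r,d)+2t\,Q_N(r,d).
\end{align}
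Both sides vanish if $d=r$. For $d<r$, apply the divergence theorem on the cap to
\begin{align}
\mathbf{F}(\bx)=\big(r^2-\|\bx\|^2\big)\Big(\frac{\bx}{N+2}+t\be\Big),
\end{align}
whose divergence is
\begin{align}
\frac{N(r^2-\|\bx\|^2)-2\|\bx\|^2}{N+2}-2tx_1=\frac{Nr^2}{N+2}+t^2-\|\bx+t\be\|^2 .
\end{align}
The field vanishes on the sphere $\|\bx\|=r$. The rest of the boundary is the base $\{(d,\by):\|\by\|\le\rho\}$, where $\rho=\sqrt{r^2-d^2}$. Its outward normal is $-\be$, and on it $r^2-\|\bx\|^2=\rho^2-\|\by\|^2=\int_{\|\by\|}^{\rho}2s\,ds$. By Fubini's theorem,
\begin{align}
\int_{\|\by\|\le\rho}\big(\rho^2-\|\by\|^2\big)\,d\by=\int_0^\rho 2s\,V_{N-1}(s)\,ds=2\,Q_N(r,d).
\end{align}
The divergence theorem therefore reads
\begin{align}
\Big(\frac{Nr^2}{N+2}+t^2\Big)K_N(r,d)-\int_{\mathcal{C}_N(r,d)}\|\bx+t\be\|^2\,d\bx=-2\Big(\frac{d}{N+2}+t\Big)Q_N(r,d),
\end{align}
which is \eqref{eq:cap}. For $N=1$ the base is a point of measure $V_0=1$, and this is the fundamental theorem of calculus on $[d,r]$.

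\section{Proof of Lemma \ref{lem:kernels}}\label{app:lens}

As $z$ runs over $[z_-,z_+]$, the number $u=\frac z2-\frac{(\eta^2-1)\Delta^2}{2z}$ increases strictly from $-\Delta$ to $\Delta$. For every $\bx$,
\begin{align}\label{eq:power}
\big(\|\bx\|^2-\Delta^2\big)-\big(\|\bx-z\be\|^2-\eta^2\Delta^2\big)=2z\,(x_1-u).
\end{align}
Taking $\bx=u\be$ gives
\begin{align}\label{eq:rho}
\rho\triangleq\sqrt{\Delta^2-u^2}=\sqrt{\eta^2\Delta^2-v^2}.
\end{align}
In particular, $|v|\le\eta\Delta$ and $Q_N(\Delta,u)=Q_N(\eta\Delta,v)$.

The set $\mathcal{R}_z$ is where both brackets on the left of \eqref{eq:power} are nonpositive. The first bracket is the larger one when $x_1\ge u$, and the second when $x_1\le u$. Hence
\begin{align}
\mathcal{R}_z=\mathcal{C}_N(\Delta,u)\ \cup\ \big(z\be-\mathcal{C}_N(\eta\Delta,v)\big),
\end{align}
and the two pieces meet only in the hyperplane $x_1=u$. Adding their volumes gives $\phi=\Phi_N$. On the second piece, the substitution $\bx\mapsto z\be-\bx$ turns $\|\bx+z\be\|$ into $\|\bx-2z\be\|$. So \eqref{eq:cap}, used with $t=z$ and with $t=-2z$, gives
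\begin{align}
V_N(\Delta)\,\psi(z)={}&J_N(\Delta,u)+z^2K_N(\Delta,u)+2z\,Q_N(\Delta,u)\nonumber\\
&+J_N(\eta\Delta,v)+4z^2K_N(\eta\Delta,v)-4z\,Q_N(\eta\Delta,v).
\end{align}
The two values of $Q_N$ are equal, so $\psi=\Psi_N$.

Continuity is clear from \eqref{eq:K}--\eqref{eq:Psi}. For $z_-<z<z_+$ we have $\rho>0$. Differentiating \eqref{eq:Phi} by means of \eqref{eq:K} and \eqref{eq:rho}, and using $u+v=z$, we get
\begin{align}\label{eq:Phiprime}
V_N(\Delta)\,\Phi_N'(z)=-V_{N-1}(\rho)\,(u'+v')=-V_{N-1}(\rho)<0 .
\end{align}
Finally, $\mathcal{R}_{z_-}=\mathcal{B}_N(\Delta)$ and $\mathcal{R}_{z_+}$ is a single point, so $\Phi_N(z_-)=1$ and $\Phi_N(z_+)=0$. \qed

\section{Proof of Theorem \ref{thm:concave}}\label{app:concave}

By \eqref{eq:kernels}, rescaling $\Delta$ multiplies $\tilde\Psi_N$ by a positive constant, so we take $\Delta=1$. Let $z_-<z<z_+$. Then $z>1>|u|$, so $v>0$, and \eqref{eq:rho} gives $v=\sqrt{\eta^2-\rho^2}\ge\sqrt3$. Write
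\begin{align}
k_1=K_N(1,u),\quad k_2=K_N(\eta,v),\quad W=k_1+4k_2,\quad A=V_{N-1}(\rho),\quad Q=\frac{\rho^2A}{N+1},
\end{align}
so that $V_N(1)\Psi_N(z)=J_N(1,u)+J_N(\eta,v)+z^2W-2zQ$.

\subsection*{Step 1: The slope of $\tilde\Psi_N$}

From \eqref{eq:uv}, $u'=v/z$ and $v'=u/z$. At both $(r,d)=(1,u)$ and $(r,d)=(\eta,v)$, the definitions \eqref{eq:K}--\eqref{eq:J} give
\begin{align}
\partial_dK_N=-A,\qquad \partial_dQ_N=-d\,A,\qquad \partial_dJ_N=2Q-r^2A .
\end{align}
It follows that $zW'=-(v+4u)A$ and $zQ'=-uvA$. Also $zA'=-(N-1)uvA/\rho^2$. Since $1=\rho^2+u^2$ and $\eta^2=\rho^2+v^2$, we have $u'+\eta^2v'=\rho^2+uv$. Therefore
\begin{align}
V_N(1)\,\Psi_N'(z)&=2zW-A\big[\rho^2+uv+z(v+4u)-2uv\big]\nonumber\\
&=2zW-A\big[\rho^2+(z+u)^2\big]=2zW-A\,(2z^2+2-\eta^2).
\end{align}
Dividing by \eqref{eq:Phiprime}, we find that the slope of $\tilde\Psi_N$ at $\Phi_N(z)$ is $\sigma(z)=2z^2+2-\eta^2-2zW/A$. One more differentiation gives
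\begin{align}\label{eq:sigma}
\frac{\sigma'(z)}{2}=2z+v+4u-\frac{\kappa W}{A},\qquad\text{where }\ \kappa\triangleq1+\frac{(N-1)uv}{\rho^2}.
\end{align}

\subsection*{Step 2: The slope increases with $z$}

For any cap, $d\,K_N(r,d)\le\int_d^r s\,V_{N-1}(\sqrt{r^2-s^2})\,ds=Q_N(r,d)$. Hence $uk_1\le Q$ and $vk_2\le Q$. As $N\ge2$, we have $Q\le A/3$, and so $4k_2\le4A/(3\sqrt3)\le A$.

Suppose first that $u\ge0$. Then $k_1\le(1-u)A\le A$ by \eqref{eq:K}, so $W\le2A$. Moreover,
\begin{align}
(\kappa-1)W=\frac{N-1}{\rho^2}\,\big(v\cdot uk_1+4u\cdot vk_2\big)\le\frac{N-1}{N+1}\,(v+4u)A .
\end{align}
Thus $\kappa W/A\le2+v+4u$, and $\sigma'>0$ because $z>1$.

Suppose next that $u<0$. The quantity $2z+v+4u=3(z+u)=3(v-2|u|)$ is positive, so we may assume $\kappa>0$. Then $\sqrt3\,|u|\le(N-1)|u|v<1-u^2$, which forces $|u|<\frac12$. Hence $2z+v+4u>3(\sqrt3-1)>2$. On the other hand, $v\ge\rho^2$, Bernoulli's inequality, and $1-|u|\le\rho$ give
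\begin{align}
\kappa\le1-(N-1)|u|\le(1-|u|)^{N-1}\le\min\{\rho^{N-1},\,1-|u|\}.
\end{align}
By \eqref{eq:K}, $k_1\le(1+|u|)V_{N-1}(1)=(1+|u|)A/\rho^{N-1}$. Therefore
\begin{align}
\kappa W=\kappa k_1+4\kappa k_2\le(1+|u|)A+(1-|u|)A=2A,
\end{align}
and again $\sigma'>0$ by \eqref{eq:sigma}.

Since $\Phi_N$ is decreasing, $\tilde\Psi_N'$ is strictly decreasing on $(0,1)$. By continuity, $\tilde\Psi_N$ is strictly concave on $[0,1]$. In particular $\tilde\Psi_N^*=\tilde\Psi_N$, and \eqref{eq:main} gives the stated value of $c_\eta(\alpha)$.

\subsection*{Step 3: The optimal distributions}

If $Z=\Phi_N^{-1}(\alpha)$ almost surely, then $g$ is optimal by \eqref{eq:linear}. Conversely, an optimal $g$ gives equality throughout \eqref{eq:chain}. By strict concavity, equality in (c) forces $p=\alpha$, and equality in (b) then forces $\phi(Z)=\alpha$ almost surely. By Lemma~\ref{lem:pointwise}, equality in (a) forces $Z\ge z_-$ almost surely. As $\alpha>0$, the only $z\ge z_-$ with $\phi(z)=\alpha$ is $\Phi_N^{-1}(\alpha)$. \qed

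\end{document}
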